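# Global Convergence Analysis of the Newton-like *S*-iteration Process for Real-Rooted Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract** The Newton-like S-iteration process alternates a Newton step damped by a factor $\alpha_n\in\,]0,1]$ with a full Newton step. We ask when it converges from almost every starting point for all real-rooted polynomials of degree $d$, as Newton's method does. For a constant parameter $\alpha$ and $d\ge4$, this happens if and only if $\alpha\ge(3-2\sqrt2)(d-2)/(d-1)$, and the same lower bound suffices for variable parameters. For a constant parameter and $d=3$, it happens if and only if $\alpha$ exceeds an explicit number $0.0310\ldots$. For each $d\ge3$, we also find all intervals $[a,b]\subset\,]0,1]$ in which the steps of the damped Newton method can be prescribed arbitrarily without losing this property.

**Keywords** Newton's method · S-iteration process · Barna's theorem · Real-rooted polynomial · Attracting cycle

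**Mathematics Subject Classification** 65H04 · 37F10 · 47J25

## 1 Introduction

Convergence theorems for Newton-like methods usually require a good starting point. Polynomials with only real zeros, such as characteristic polynomials of symmetric matrices, are a classical exception. Barna [1] proved that Newton's method finds a zero of such a polynomial from almost every real starting point. The exceptional set was studied further in [2–4]. For general complex polynomials of degree at least four, McMullen [5] showed that no purely iterative rational algorithm is generally convergent.

In [6], Sahu introduced the normal S-iteration process. In [7], Sahu, Yao, Singh and Kumar applied it to the Newton operator in Banach spaces. Their semilocal and local theorems hold for every parameter sequence in $]0,1[$, so they do not rule out any choice of parameters. Related processes have been explored through computer pictures of their basins (see [8]).

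The dynamics of damped Newton steps has also received attention. In [9], Amat, Busquier and Magreñán examined multistep damped schemes for quadratics and cubics. In [10], Pal found classes of polynomials for which every admissible constant step gives a convergent method. In [11], Sumi proved almost sure convergence for all complex polynomials when the steps are suitable random complex numbers. These results do not decide what a prescribed nonconstant sequence of steps does on a real-rooted polynomial of arbitrary degree.

We ask for which parameters Barna's theorem holds for the S-iteration process. To our knowledge, this question has not been considered. Each of the two steps, iterated alone, satisfies Barna's theorem, yet their alternation can have an attracting cycle. We find the exact range of safe constant parameters in every degree. In particular, a constant $\alpha\in\,]0,1]$ is safe in all degrees exactly when $\alpha\ge3-2\sqrt2$. The main tool is a sharp inequality for the logarithmic derivative of a real-rooted polynomial near a 2-cycle of its Newton map.

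Sections 2 and 3 contain the definitions and auxiliary results. Convergence is proved in Sect. 4. Section 5 proves sharpness, treats cubics, and collects the answer in Corollary 5.1. Examples follow in Sect. 6.

## 2 Newton Methods

Throughout, $p$ is a real polynomial of degree $d\ge2$ with only real zeros, which may be multiple. For $0<h\le1$, put

$$g=\frac{p'}{p},\qquad u=\frac1g,\qquad N_h(x)=x-hu(x).$$

We regard $N_h$ as a rational map of the Riemann sphere $\widehat{\mathbb C}$. It fixes $\infty$ and the zeros of $p$. Given steps $h_n\in\,]0,1]$, chosen independently of the starting point, the damped Newton method is

$$y_{n+1}=N_{h_n}(y_n),\quad n\in\mathbb N_0. \tag{1}$$

The S-iteration process of [7, Algorithm 4.1] is

$$z_n=(1-\alpha_n)x_n+\alpha_nN_1(x_n),\qquad x_{n+1}=N_1(z_n),\quad n\in\mathbb N_0, \tag{2}$$

where we also allow $\alpha_n=1$. This is (1) with the steps $\alpha_0,1,\alpha_1,1,\ldots$. For $\alpha_n=\alpha$, it iterates the map $S_\alpha=N_1\circ N_\alpha$.

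**Definition 2.1** The *exceptional set* $\Lambda$ consists of the starting points in $\widehat{\mathbb C}$ whose orbits do not converge to a zero of $p$. A process has the *Barna property in degree $d$* if, for every real-rooted $p$ of degree $d$, the set $\Lambda$ has zero area and $\Lambda\cap\mathbb R$ has zero length. It *fails on an open set* for $p$ if $\Lambda$ contains a disc with real center.

For $d\ge3$ and $0<b\le1$, define

$$\theta_d(b)=\frac{d-2}{d-b}\left(\sqrt2-\sqrt{2-b}\right)^2,\qquad \theta_d=\theta_d(1)=(3-2\sqrt2)\,\frac{d-2}{d-1}. \tag{3}$$

Note that $0<\theta_d(b)<b$.

## 3 Preliminaries

Besides the Schwarz–Pick lemma and Koebe's theorems, we use two known results.

**Lemma 3.1** (see [12]) *Let $\Lambda\subset\mathbb R^m$ be compact and let $\epsilon>0$. Suppose that, for all sufficiently small $t$, every ball of radius $t$ centered in $\Lambda$ contains a ball of radius $\epsilon t$ disjoint from $\Lambda$. Then $\dim_H\Lambda\le m-\delta$, where $\delta>0$ depends only on $m$ and $\epsilon$.*

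**Lemma 3.2** (see [13] and [14, Theorem 3.9]) *Let $R$ be a rational map of degree at least two.*

(i) *The open basin of each attracting or parabolic cycle contains a critical value.*

(ii) *Let $Z$ be a nonempty set of attracting fixed points. If every critical orbit converges to a point of $Z$ or lands on a repelling fixed point, then almost every orbit in $\widehat{\mathbb C}$ converges to a point of $Z$.*

Part (ii) is the standard fact that such a subhyperbolic map has a Julia set of zero area and no Fatou components outside its attracting basins.

Let $\rho_1,\ldots,\rho_d$ be the zeros of $p$ with multiplicity, and let $r_1<\cdots<r_k$ be the distinct zeros. If $k=1$, then $N_h(x)-r_1=(1-h/d)(x-r_1)$ and our convergence statements are trivial. Assume that $k\ge2$.

The function $g$ decreases between its poles and has one simple zero $c_i$ in each $]r_i,r_{i+1}[$. Put $c_0=-\infty$, $c_k=\infty$ and $J_i=\,]c_{i-1},c_i[$. We call $J_i$ *inner* if $1<i<k$. Partial fractions give

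$$u(x)=\frac xd+\text{const}-\sum_{i=1}^{k-1}\frac{\kappa_i}{x-c_i},\qquad \kappa_i=-\frac1{g'(c_i)}>0. \tag{4}$$

We also have

$$u'(x)=u(x)^2\sum_{j=1}^d\frac1{(x-\rho_j)^2},\qquad N_h'(r_i)=1-\frac h{m_i}\in[0,1[, \tag{5}$$

where $m_i$ is the multiplicity of $r_i$.

**Lemma 3.3** *For $0<h\le1$, all critical points of $N_h$ are real. Each of $J_1,J_k$ contains one. An inner $J_i$ contains two, $\xi^-\le r_i\le\xi^+$, counted with multiplicity. On it, $N_h$ decreases from $+\infty$ until $\xi^-$, increases until $\xi^+$, and then decreases to $-\infty$.*

*Proof* By (4), $N_h$ has degree $k$, so it has $2k-2$ critical points. On an inner interval, $N_h'$ is strictly concave, tends to $-\infty$ at both ends, and is nonnegative at $r_i$. On $J_1$ and $J_k$, it is strictly monotone between $-\infty$ and $1-h/d>0$. This accounts for all $2k-2$ critical points. □

For $h<1$, these critical points are simple zeros of $N_h'$ and differ from the $r_i$. Hence they move continuously under perturbation.

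The intervals bounded by 2-cycles in the next lemma go back to Barna [1] in the case of Newton's method.

**Lemma 3.4** *Fix $0<b\le1$. There are open intervals $B_i$ with $r_i\in B_i\subset J_i$ and the following properties:*

(a) *$B_1=J_1$ and $B_k=J_k$. For inner $J_i$, we have $B_i=\,]\beta_i^-,\beta_i^+[$, where $\beta_i^\pm\in J_i$ and $N_b(\beta_i^\pm)=\beta_i^\mp$.*

(b) *Each compact subset of $B_i$ lies in a compact interval $I\subset B_i$ such that $r_i\in\operatorname{int}I$ and $N_h(I)\subset\operatorname{int}I$ for all $h\in\,]0,b]$.*

(c) *If $0<a\le h_n\le b$ for all $n$, every orbit of (1) starting in $B_i$ converges to $r_i$.*

*Proof* Each step from $J_i$ is directed towards $r_i$. An orbit that eventually stays in $J_i$ on one side of $r_i$ is therefore eventually monotone. Its limit is $r_i$, because $|y_{n+1}-y_n|\ge a|u(y_n)|$.

For $x\ge r_k$, we have $0\le u(x)\le x-r_k$. Thus $[r_k,\infty[$ and $J_k$ are invariant, which gives (c) for $J_k$. For (b), take $I=[s,t]$ with $s$ near $c_{k-1}$ and then $t$ sufficiently large. The case of $J_1$ is symmetric.

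Let $J_i$ be inner and write $r=r_i$. On $J_i$, define

$$\Phi(x)=\min\{r,N_b(x)\}\quad(x\ge r),\qquad \Phi(x)=\max\{r,N_b(x)\}\quad(x\le r).$$

By Lemma 3.3 and (5), $\Phi$ is continuous and nonincreasing, and $\Phi(x)-r=o(|x-r|)$. For $h\le b$, the point $N_h(x)$ lies between $x$ and $\Phi(x)$.

The map $\Phi^2=\Phi\circ\Phi$ satisfies $\Phi^2(x)<x$ just to the right of $r$, and tends to $+\infty$ as $\Phi(x)$ decreases to $c_{i-1}$. Let $\beta_i^+$ be its least fixed point greater than $r$, and put $\beta_i^-=\Phi(\beta_i^+)$. Then $\beta_i^-<r$, and (a) holds.

For $r<t<\beta_i^+$, we have $\Phi^2(t)<t$. Choose $s<\Phi(t)$ so close to $\Phi(t)$ that $\Phi(s)<t$. Then $s>\beta_i^-$, and each $N_h$ with $h\le b$ maps $[s,t]$ into its interior. Letting $t\uparrow\beta_i^+$ proves (b).

Finally, suppose that an orbit in $B_i$ changes sides infinitely often. Let $t_j$ be the first term of its $j$th run to the right of $r$. The next run to the left lies in $[\Phi(t_j),r]$, so $t_{j+1}\le\Phi^2(t_j)$. Hence $t_j\to r$, and (c) follows. □

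## 4 Global Convergence Analysis

With the points $\beta_i^\pm$ of Lemma 3.4, define

$$\tau_b(p)=\max_{1<i<k}\ \max\Big\{\max_{[\beta_i^+,\,c_i]}(x-\beta_i^+)g(x),\ \max_{[c_{i-1},\,\beta_i^-]}(x-\beta_i^-)g(x)\Big\}. \tag{6}$$

This number is positive for $k\ge3$. For $k\le2$, put $\tau_b(p)=0$. We first show that it controls convergence, and then bound it in terms of the degree.

**Theorem 4.1** *Let $p$ be real-rooted and let $\tau_b(p)<a\le b\le1$. There is $\delta=\delta(p,a,b)>0$ such that, for every sequence $\{h_n\}$ in $[a,b]$, the exceptional set of (1) is compact and*

$$\dim_H\Lambda\le2-\delta,\qquad \dim_H(\Lambda\cap\mathbb R)\le1-\delta.$$

*Proof* **Step I** *The critical values are trapped.*

Let $h\in[a,b]$, and let $\xi=\xi^+$ be the right critical point of $N_h$ in an inner $J_i$. Then $r_i\le N_h(\xi)\le\xi$. If $\xi\ge\beta_i^+$, then $(\xi-\beta_i^+)g(\xi)<h$ by (6), which means that $N_h(\xi)<\beta_i^+$. Thus $N_h(\xi)\in B_i$ in all cases. The point $\xi^-$ is treated symmetrically, and $B_1,B_k$ are invariant.

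Consequently, the critical values of all $N_h$, $h\in[a,b]$, form a compact subset of $\bigcup B_i$. Enclose them in $E=\bigcup I_i$, with $I_i$ as in Lemma 3.4(b). By compactness, we can enlarge each $I_i$ slightly at both ends to obtain a compact set $E'\subset\bigcup B_i$ such that

$$N_h(E')\subset E\quad\text{for all }h\in[a,b]. \tag{7}$$

By (5), these maps contract small open discs about the zeros uniformly. The pairs $(y_0,\{h_n\})$ whose orbits enter one of these discs form an open subset of $\widehat{\mathbb C}\times[a,b]^{\mathbb N_0}$. In particular, $\Lambda$ is compact.

By Lemma 3.4(c), this open set contains the compact set $E'\times[a,b]^{\mathbb N_0}$. It therefore contains $U\times[a,b]^{\mathbb N_0}$ for some open neighborhood $U$ of $E'$ in $\mathbb C$. Orbits starting in $\Lambda$ remain in $K=\widehat{\mathbb C}\setminus U$.

**Step II** *Exceptional orbits are expanding.*

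Conjugate by $x\mapsto1/(x-r_1)$, keeping the same notation. Now $\infty\in E$, and $K$ is a compact subset of the plane domain

$$\Omega'=\widehat{\mathbb C}\setminus E'\subsetneq\Omega=\widehat{\mathbb C}\setminus E.$$

The hyperbolic densities satisfy $\varrho_{\Omega'}\ge\lambda\varrho_\Omega$ on $K$ for some $\lambda>1$. The map $N_h:N_h^{-1}(\Omega)\to\Omega$ is an unbranched covering, and $N_h^{-1}(\Omega)\subset\Omega'$ by (7). Hence, whenever $y$ and $N_h(y)$ lie in $K$,

$$\varrho_\Omega(N_h(y))\,|N_h'(y)|\ge\varrho_{\Omega'}(y)\ge\lambda\varrho_\Omega(y).$$

For such $y$ and $h$, compactness also gives a uniform bound $|N_h'(y)|\le M$.

Put $T_n=N_{h_{n-1}}\circ\cdots\circ N_{h_0}$. For $y\in\Lambda$, the numbers $\sigma_n=1/|T_n'(y)|$ thus satisfy

$$\sigma_0=1,\qquad \sigma_{n+1}\ge\sigma_n/M,\qquad \sigma_n\to0. \tag{8}$$

**Step III** *The exceptional set has holes at every scale.*

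Let $L_1,\ldots,L_k$ be the components of $\mathbb R\setminus E$. The simply connected domains $(\mathbb C\setminus\mathbb R)\cup L_j$ cover $\Omega$. Choose conformal maps $\chi_j$ of the unit disc $\mathbb D$ onto them with $\chi_j(]-1,1[)=L_j$. Since $L_j$ meets $U$, there are discs $\Delta_j\Subset\mathbb D$ with real centers $\omega_j$ such that $\chi_j(\Delta_j)\subset U$. Fix $R<1$ such that all $\Delta_j$ lie in $R\mathbb D$ and $K\subset\bigcup\chi_j(R\mathbb D)$.

Let $y\in\Lambda$, and write $T_n(y)=\chi_j(\zeta)$ with $|\zeta|<R$. The critical values of $T_n$ lie in $E$, and $T_n(E)\subset E$. So there is a unique univalent map $\varphi:\mathbb D\to\mathbb C$ with $T_n\circ\varphi=\chi_j$ and $\varphi(\zeta)=y$. The set $\varphi(\Delta_j)$ misses $\Lambda$, and $|\varphi'(\zeta)|=|\chi_j'(\zeta)|\sigma_n$. Koebe's distortion and one-quarter theorems give the inclusion of discs

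$$D(\varphi(\omega_j),c\sigma_n)\subset D(y,C\sigma_n)\setminus\Lambda,$$

where $c,C>0$ do not depend on $y$, $n$ or the step sequence. If $y$ is real, then $\zeta$ is real, and uniqueness shows that $\varphi(\omega_j)$ is real.

Given $0<t<C$, take the least $n$ with $C\sigma_n\le t$. By (8), the hole has radius at least $ct/(CM)$. Lemma 3.1 now applies to $\Lambda$ and to $\Lambda\cap\mathbb R$. □

**Theorem 4.2** *If $p$ is real-rooted of degree $d\ge3$ and $0<b\le1$, then*

$$\tau_b(p)<\theta_d(b).$$

*Moreover, $N_b'(\beta_i^\pm)\le-1$ for every inner $J_i$.*

*Proof* We may assume that $k\ge3$. By symmetry, it suffices to treat $\beta_i^+$. After an affine change of variable, $\beta_i^-=0$ and $\beta_i^+=1$, so that $g(0)=-b$ and $g(1)=b$. Fix $t$ with $1<1+t<c_i$. We must show that $tg(1+t)<\theta_d(b)$.

Put $w_j=1/(1-\rho_j)$. The zero $r_i$ gives $w_j>1$, the zeros to its left give $0<w_j<1$, and those to its right give $-1/t<w_j<0$. At most $d-2$ of the $w_j$ are negative. The cycle conditions read

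$$\sum_jw_j=b,\qquad \sum_j\frac{w_j}{1-w_j}=-b. \tag{9}$$

Also,

$$g(1+t)=\sum_j\frac{w_j}{1+tw_j}=b-t\sum_j\psi(w_j),\qquad \psi(w)=\frac{w^2}{1+tw}. \tag{10}$$

The function $\psi$ is strictly convex on $]-1/t,\infty[$, with minimum $\psi(0)=0$. Let $\Psi_+$ and $\Psi_-$ be the sums of $\psi(w_j)$ over the positive and the negative $w_j$, respectively. Set

$$W=\sum_{w_j<0}|w_j|,\qquad q=2-b\ge1,\qquad w_*=-\frac q{d-2}.$$

When $r_i$ is simple, number the zeros so that $w_1=1+\varepsilon$ with $\varepsilon>0$, and put $L=\{j:0<w_j<1\}$.

**Step I** *We have $W>q$, $w_*>-1/t$, and*

$$\Psi_-\ge(W/q)^2(d-2)\psi(w_*). \tag{11}$$

By (9), $W>q$ means that the positive $w_j$ have sum greater than $2$. This is clear if $r_i$ is multiple. If $r_i$ is simple, then (9) gives

$$\sum_{j\in L}\frac{w_j}{1-w_j}\ge\frac1\varepsilon+1-b\ge\frac1\varepsilon.$$

Put $\sigma=\sum_{j\in L}w_j$. Either $\sigma\ge1$, or $\sigma/(1-\sigma)\ge1/\varepsilon$. In both cases $\sigma\ge1/(1+\varepsilon)>1-\varepsilon$, so $W>q$.

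Pad the list of negative $w_j$ with zeros to length $d-2$. Its mean satisfies $-1/t<-W/(d-2)<w_*$. Now (11) follows from Jensen's inequality and from $\psi(\lambda w_*)\ge\lambda^2\psi(w_*)$ with $\lambda=W/q$.

**Step II** *We have*

$$\Psi_++\Psi_->2\psi(1)+(d-2)\psi(w_*). \tag{12}$$

By Step I, this holds whenever $\Psi_+\ge2\psi(1)$. That covers a multiple zero $r_i$. It also covers $\varepsilon\ge1$, because $\psi(2)\ge2\psi(1)$. So let $r_i$ be simple and $\varepsilon<1$.

Put $\phi(w)=w^2/(1-w)$ and $Q=\sum_{w_j<0}\phi(w_j)$. Comparing terms gives $Q\le W$ and $Q\le\Psi_-$. Subtracting the equations in (9), we obtain

$$\sum_{j\in L}\phi(w_j)+Q=\phi(1-\varepsilon)+2q. \tag{13}$$

Suppose that $Q>2q$. Then $\Psi_->2$, and (11) gives $\Psi_-\ge4(d-2)\psi(w_*)$. Averaging these bounds yields $\Psi_->1+(d-2)\psi(w_*)$. Since $\psi(1)<1$ and $\Psi_+>\psi(1)$, inequality (12) follows.

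Suppose that $Q\le2q$. Then $\sum_L\phi(w_j)\ge\phi(1-\varepsilon)$ by (13). We claim that $\sum_L\psi(w_j)\ge\psi(1-\varepsilon)$. This is immediate if $w_j\ge1-\varepsilon$ for some $j\in L$. Otherwise it follows because $\psi(w)/\phi(w)=(1-w)/(1+tw)$ decreases on $]0,1[$. Hence

$$\Psi_+\ge\psi(1+\varepsilon)+\psi(1-\varepsilon)\ge2\psi(1),$$

and (12) again follows.

**Step III** *Conclusion.*

Since $2+(d-2)w_*=b$, (10) and (12) give

$$tg(1+t)<d-\frac2{1+t}-\frac{d-2}{1+tw_*}.$$

We have $q(1+t)+(d-2)(1+tw_*)=d-b$. By the Cauchy–Schwarz inequality, the right-hand side is therefore at most

$$d-\frac{(\sqrt{2q}+d-2)^2}{d-b}=\theta_d(b).$$

Finally, letting $t\downarrow0$ in (12) gives $\sum w_j^2\ge2$. By (5), $N_b'(1)=1-b^{-1}\sum w_j^2\le-1$. □

**Corollary 4.1** *Let $p$ be real-rooted of degree $d\ge3$, and let $0<b\le1$. The conclusions of Theorem 4.1 hold for every step sequence in $[\theta_d(b),b]$. In particular, they hold for the S-iteration process (2) whenever all $\alpha_n\in[\theta_d,1]$.*

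**Remark 4.1** The choice $h_n=1$ recovers Barna's almost everywhere convergence theorem, and $h_n=b$ gives it for every constant damping. Steps II and III of Theorem 4.1 adapt a standard argument of hyperbolic dynamics; planar porosity for nonautonomous iteration was proved in greater generality by Sumi [15]. The new ingredient is Theorem 4.2, which traps the critical values for all the steps at once.

## 5 Sharpness Analysis

We begin by showing that the constant (3) cannot be lowered.

**Theorem 5.1** *Let $d\ge3$, $0<b\le1$ and $0<a<\theta_d(b)$. Each of the following holds on a nonempty open set of polynomials of degree $d$ with simple real zeros:*

(a) *The map $N_a\circ N_b\circ N_a$ has a real attracting fixed point that is not a zero.*

(b) *If $d\ge4$, the map $N_b\circ N_a$ has a real attracting cycle of period two.*

*Proof* For a polynomial with simple real zeros, let $\xi$ be the critical point of $N_a$ in $]r_2,c_2[$. Put

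$$v=N_a(\xi)\in\,]r_2,\xi[,\qquad y=N_b(v)<v.$$

These points are finite and depend continuously on the zeros.

**Step I** *There is such a polynomial with $y<c_1$.*

Consider $p_0=x^2(x-1)^{d-2}$, with logarithmic derivative $g_0$, and let $v_0=(2-b)/(d-b)$. On $]0,1[$, the function $xg_0(x)$ decreases, equals $b$ at $v_0$, and vanishes at $2/d$. Hence $N_b<0$ on $]v_0,2/d[$. Moreover,

$$(x-v_0)g_0(x)=d-\frac{2v_0}x-\frac{(d-2)(1-v_0)}{1-x}.$$

The maximum of this function on $]0,1[$ is

$$d-\left(\sqrt{2v_0}+\sqrt{(d-2)(1-v_0)}\right)^2=\theta_d(b)>a,$$

and it is attained in $]v_0,2/d[$. At that point $N_a(x)>v_0$.

The map $N_a$ is concave on $]-\infty,2/d[$. Its critical point $\xi_0\in\,]0,2/d[$ therefore satisfies $v_0<N_a(\xi_0)<2/d$, and so $N_b(N_a(\xi_0))<0$. Split the zeros of $p_0$ into nearby simple real zeros. Then $\xi$ is close to $\xi_0$ and $c_1$ is close to $0$, which gives $y<c_1$.

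**Step II** *Moving the first zero closes the critical orbit.*

Keep $r_2,\ldots,r_d$ fixed and vary $s=r_1$. As $s\to-\infty$, we have $c_1\to-\infty$, and $g$ converges to the logarithmic derivative of $\prod_{j\ge2}(x-r_j)$. For this limiting polynomial, $\xi$ is the maximum point of $N_a$ on the invariant leftmost interval, so $N_a(y)\le v<\xi$. Hence, for some very negative $s_*$, we have $y\in J_2$ and $N_a(y)<\xi$.

By Step I, there is a least $s_0>s_*$ at which $y=c_1$. On $[s_*,s_0[$, the point $z(s)=N_a(y)$ is finite and continuous. By (4), it tends to $+\infty$ as $s\uparrow s_0$. Thus $z(s)=\xi(s)$ for some $s$, which gives a superattracting fixed point as in (a).

If $d\ge4$, then $J_3$ is inner. On some parameter subinterval, $z(s)$ crosses $J_3$ from $c_2(s)$ to $c_3(s)$. There $N_b(z(s))$ runs continuously from $+\infty$ to $-\infty$, so it equals $\xi(s)$ for some $s$. Then $\{\xi,y\}$ is a superattracting 2-cycle of $N_b\circ N_a$.

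Attracting cycles persist under small changes of the zeros, which proves both statements. □

The number $\tau_1(p)$ is likewise the threshold for an individual polynomial.

**Theorem 5.2** *Let $p$ be real-rooted with at least four distinct zeros, and let $0<a<\tau_1(p)$. For some periodic sequence $\{\alpha_n\}$ in $]a,1[$, the process (2) fails on an open set for $p$.*

*Proof* Write $\tau=\tau_1(p)<1$. By symmetry, suppose that the maximum in (6) is attained to the right of $\beta_i^+$. For $h\in[a,\tau]$, let $\xi(h)$ be the maximum point of $N_h$ on $[r_i,c_i[$, and put $v(h)=N_h(\xi(h))$. Both depend continuously on $h$. By (6), $v(\tau)=\beta_i^+<v(h)$ for $h<\tau$. Let $f_m(h)=N_1^m(v(h))$.

By Theorem 4.2 and the concavity of $N_1'$, we have $N_1'<-1$ on $J_i\setminus\overline{B_i}$, and $|N_1'|$ increases towards the ends of $J_i$. For $h<\tau$, the $N_1$-orbit of $v(h)$ therefore alternates sides and moves outwards until it leaves $J_i$.

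Take the least $m$ for which $f_m([a,\tau])\not\subset J_i$. On some parameter subinterval, $f_m$ joins one of the points $\beta_i^\pm$ to the adjacent end of $J_i$. Consequently, on suitable subintervals, one of $f_{m+1},f_{m+2}$ joins $\beta_i^+$ continuously to $+\infty$, and the other joins $\beta_i^-$ to $-\infty$.

Since $k\ge4$, one of these functions crosses another inner interval $J_l$. Whenever $f_j$ crosses $J_l$, the function $f_{j+1}$ runs continuously over all of $\mathbb R$ on a subinterval, and so crosses $J_l$ again. Hence, for some odd $j=2n-1$, the equation $f_j(h)=\xi(h)$ has a solution $h\in\,]a,\tau[$.

Now $\xi(h)$ is a superattracting fixed point of $S_1^{n-1}\circ S_h$ and is not a zero of $p$. For $\alpha<1$ close to $1$, the map $S_\alpha^{n-1}\circ S_h$ has a real attracting fixed point nearby. □

Both constructions for the process (2) use two inner intervals. A cubic has at most one, and its threshold is smaller. Put

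$$\Gamma(s)=\frac{s(1-12s+18s^2-8s^3)}{(1-4s)(1-s)^2},\qquad \gamma=\max_{0<s<1/4}\Gamma(s)=0.0310\ldots. \tag{14}$$

**Theorem 5.3** *For $\alpha_n=\alpha\in\,]0,1]$, the process (2) has the Barna property in degree three if $\alpha>\gamma$. If $\alpha\le\gamma$, it fails on an open set for some cubic with simple real zeros.*

*Proof* By Theorem 4.1 and Corollary 4.1, we need only consider three distinct zeros and $\alpha<\theta_3<1/10$. Write $S=S_\alpha$ and $r=r_2$. With $b=1$, put $J^+=[\beta_2^+,c_2[$ and $J^-=\,]c_1,\beta_2^-]$.

**Step I** *If there are points $x^\pm\in J_2$ with*

$$x^-<N_\alpha(x^-)<r<N_\alpha(x^+)<x^+,\qquad S(x^+)\le x^-,\qquad S(x^-)\ge x^+, \tag{15}$$

*then $\alpha\le\gamma$.*

Normalize so that $x^-=0$, $x^+=1$ and $p'>0$ on $J_2$. Put $s=N_\alpha(0)$, $t=1-N_\alpha(1)$, $\mu=-p(0)>0$ and $\nu=p(1)>0$. Hermite interpolation gives

$$p(x)=-\mu(1-x)^3-\mu\Big(3-\frac\alpha s\Big)x(1-x)^2+\nu\Big(3-\frac\alpha t\Big)x^2(1-x)+\nu x^3. \tag{16}$$

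The condition $N_1(s)\ge1$ says that $p(x)/(1-x)$ has nonpositive derivative at $s$. This condition and its mirror image read

$$\mu F(s)\ge\nu\Big(G(s)-\frac{2\alpha}t\Big),\qquad \nu F(t)\ge\mu\Big(G(t)-\frac{2\alpha}s\Big), \tag{17}$$

where

$$F(s)=\frac{1+2\alpha}s-4-\frac\alpha{s^2},\qquad G(s)=6+\frac{s(3-2s)}{(1-s)^2}.$$

We have $\alpha/s=|g(0)|<|g(s)|\le1/(1-s)$. Hence $\alpha/s<1+\alpha<2$, and similarly $\alpha/t<2$. So both sides of each inequality in (17) are positive. The function $H(x)=G(x)-2\alpha/x$ is also positive at $s$ and $t$.

Multiply the inequalities (17). Since $G$ increases on $]0,1[$, we get

$$F(s)F(t)\ge H(s)H(t)+2\alpha\,(G(s)-G(t))\Big(\frac1t-\frac1s\Big)\ge H(s)H(t).$$

By symmetry, we may assume that $F(s)\ge H(s)$, that is,

$$\alpha\,\frac{1-4s}s\le1-10s-\frac{s^2(3-2s)}{(1-s)^2}=\frac{1-12s+18s^2-8s^3}{(1-s)^2}. \tag{18}$$

This forces $10s<1+4\alpha$, so $s<1/4$. Therefore $\alpha\le\Gamma(s)\le\gamma$.

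**Step II** *If $\alpha>\gamma$, every exceptional real orbit lands on a repelling fixed point of $S$.*

The fixed point $\infty$ is repelling, so consider an exceptional real orbit that remains finite. By Lemma 3.4, all its points $x_n,z_n$ lie in $J^+\cup J^-$. On this set, $N_1'\le-1$ by Theorem 4.2 and concavity, and $N_1$ changes sides. Define

$$A^\pm=\{x\in J^\pm:N_\alpha(x)\in J^\pm\},\qquad P^\pm=\{x\in J^\pm:N_\alpha(x)\in J^\mp\}.$$

By Lemma 3.3, $A^\pm$ is compact, and $P^\pm$ is an interval lying farther from $r$ than $A^\pm$. On $P^\pm$ we have $\alpha|u(x)|>|x-r|$. Thus (5) gives $N_\alpha'<1-1/\alpha<-9$ there, and $S'>9$.

If $\{x_n\}$ visits $A^+\cup A^-$ only finitely often, it eventually stays in one of $P^\pm$. Then $|x_{n+2}-x_{n+1}|\ge9|x_{n+1}-x_n|$, and boundedness forces it to land on a repelling fixed point.

Otherwise, its successive visits $X_j$ alternate between the two sets, say with $X_{2j-1}\in A^+$ and $X_{2j}\in A^-$. The point $S(X_{2j-1})$ equals $X_{2j}$ or lies in $P^-$. Hence $S(X_{2j-1})\le X_{2j}$, and likewise $S(X_{2j})\ge X_{2j+1}$. Put $M=\limsup X_{2j-1}$ and $m=\liminf X_{2j}$. Passing to subsequences, we find $x^\pm\in A^\pm$ with

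$$x^+\le M,\quad S(x^+)\le m,\qquad x^-\ge m,\quad S(x^-)\ge M.$$

These points satisfy (15), contrary to Step I. This proves Step II.

It follows that $\Lambda\cap\mathbb R$ is countable when $\alpha>\gamma$. All critical values of $S$ lie in $\mathbb R\cup\{\infty\}$ by Lemma 3.3. So Lemma 3.2(ii) shows that $\Lambda$ has zero area.

**Step III** *If $\alpha\le\gamma$, the process fails for some cubic.*

Let $p_\lambda=(x+\lambda)x(x-1)$. Let $\mathcal C$ be the set of $\lambda\ge1$ for which (15) has a solution with $S(x^\pm)=x^\mp$.

First, $1\in\mathcal C$. Choose $s\in\,]0,1/4[$ with $\Gamma(s)=\alpha$, and take $t=s$ and $\mu=\nu=1$ in (16). This polynomial is odd about $1/2$. Its derivative has mean $2$ on $[0,1]$ and equals $\alpha/s$ at both ends, where $0<\alpha/s<1$ by (18). Thus $p'$ is strictly concave and positive on $[0,1]$. It follows that $p$ is affinely equivalent to $p_1$ and that $[0,1]\subset J_2$. Equality holds in (17), so $\{0,1\}$ is the required cycle.

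Next, $\mathcal C$ is closed. Locally uniformly in $\lambda$, the points $x^\pm$ and $N_\alpha(x^\pm)$ stay away from the attracting zero $0$. They also stay away from the poles, since $\alpha|u(x^\pm)|<|x^\pm|$. Limits of these cycles are therefore cycles of the same kind.

Finally, large $\lambda$ are not in $\mathcal C$. The condition $N_\alpha(x^+)>0$ implies

$$\frac{x^+}{1-x^+}<1-\alpha+\frac1\lambda.$$

For $\lambda>2/\alpha$, this confines $x^+$ to a fixed compact subset of $[0,1/2[$. By Lemma 3.4, this subset is attracted to $0$ for the limiting polynomial $x(x-1)$. The same then holds for $p_\lambda$ with $\lambda$ large.

Thus $\mathcal C$ is not relatively open in $[1,\infty[$. By the implicit function theorem, one of the cycles has multiplier $1$. By Lemma 3.2(i), its open parabolic basin contains a critical value, which is real. This basin lies in $\Lambda$. □

Combining Sect. 4 with Theorems 5.1 and 5.3, we obtain the answer to our question.

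**Corollary 5.1**

(a) *Let $d\ge3$ and $0<a\le b\le1$. The method (1) has the Barna property in degree $d$ for every step sequence in $[a,b]$ if and only if $a\ge\theta_d(b)$.*

(b) *The S-iteration process with constant $\alpha\in\,]0,1]$ has the Barna property in degree $d\ge2$ exactly in the following cases:*

$$d=2;\qquad d=3\ \text{ and }\ \alpha>\gamma;\qquad d\ge4\ \text{ and }\ \alpha\ge(3-2\sqrt2)\frac{d-2}{d-1}.$$

(c) *The process in (b) has the Barna property in all degrees if and only if $\alpha\ge3-2\sqrt2$.*

**Remark 5.1** For cubics and nonconstant $\{\alpha_n\}$ in (2), Corollary 4.1 gives the sufficient condition $\alpha_n\ge\theta_3$. We do not claim that it is optimal in that case.

## 6 Numerical Examples

**Example 6.1** Let $p(x)=2752x-9x^3$ and $\alpha=565/18207\approx0.03103$, which is just below $\gamma$. We have

$$p(9)=18207,\quad p'(9)=565,\qquad p(8)=17408,\quad p'(8)=1024.$$

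Hence $N_\alpha(9)=8$ and $N_1(8)=-9$. Since $p$ is odd, the half-steps of (2) repeat as

$$9\to8\to-9\to-8\to9.$$

The multiplier of this cycle is

$$\big(N_\alpha'(9)N_1'(8)\big)^2=\Big(1-\frac{565}{18207}-\frac{486}{565}\Big)^2\Big(\frac{459}{64}\Big)^2\approx0.609.$$

Thus (2) fails for all starting points near $9$, although $N_\alpha$ and $N_1$, iterated separately, converge almost everywhere.

**Example 6.2** The thresholds in Corollary 5.1(b) have the following rounded values.

| Degree $d$ | 3 | 4 | 5 | 10 | $d\to\infty$ |
|---|---|---|---|---|---|
| Threshold | 0.03104 | 0.11438 | 0.12868 | 0.15251 | 0.17157 |

In particular, the choice $\alpha_n=0.5$ made in [7, Example 6.2] has the Barna property in every degree.

## 7 Conclusions

Local and semilocal theory admits every parameter of the Newton-like S-iteration process, but almost everywhere convergence for real-rooted polynomials does not. We have determined the admissible constant parameters in $]0,1]$ for each degree, and the admissible ranges of variable steps in $]0,1]$ for the damped Newton method. Parameters in $[3-2\sqrt2,1]$ can be prescribed in any order for every real-rooted polynomial, and no smaller lower bound has this property.

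## References

1. Barna, B.: Über die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen. I–III. Publ. Math. Debrecen **3**, 109–118 (1953); **4**, 384–397 (1956); **8**, 193–207 (1961)
2. Saari, D.G., Urenko, J.B.: Newton's method, circle maps, and chaotic motion. Am. Math. Monthly **91**, 3–17 (1984)
3. Wong, S.: Newton's method and symbolic dynamics. Proc. Am. Math. Soc. **91**, 245–253 (1984)
4. Niamsup, P.: Dynamics of Newton's functions of Barna's polynomials. Int. J. Math. Math. Sci. **29**, 79–84 (2002)
5. McMullen, C.T.: Families of rational maps and iterative root-finding algorithms. Ann. Math. **125**, 467–493 (1987)
6. Sahu, D.R.: Applications of the S-iteration process to constrained minimization problems and split feasibility problems. Fixed Point Theory **12**, 187–204 (2011)
7. Sahu, D.R., Yao, J.C., Singh, V.K., Kumar, S.: Semilocal convergence analysis of S-iteration process of Newton–Kantorovich like in Banach spaces. J. Optim. Theory Appl. **172**, 102–127 (2017)
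8. Karaca, N., Yildirim, I.: An extended Newton-type method in R and polynomiography via different iterative methods. arXiv:1706.08400 (2017)
9. Amat, S., Busquier, S., Magreñán, Á.A.: Reducing chaos and bifurcations in Newton-type methods. Abstr. Appl. Anal. **2013**, Article ID 726701 (2013)
10. Pal, S.: Relaxed Newton's method as a family of root-finding methods: dynamics and convergence. arXiv:2603.11591 (2026)
11. Sumi, H.: Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods. Commun. Math. Phys. **384**, 1513–1583 (2021)
12. Luukkainen, J.: Assouad dimension: antifractal metrization, porous sets, and homogeneous measures. J. Korean Math. Soc. **35**, 23–76 (1998)
13. Milnor, J.: Dynamics in One Complex Variable, 3rd edn. Princeton University Press, Princeton (2006)
14. McMullen, C.T.: Complex Dynamics and Renormalization. Princeton University Press, Princeton (1994)
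15. Sumi, H.: Semi-hyperbolic fibered rational maps and rational semigroups. Ergodic Theory Dyn. Syst. **26**, 893–922 (2006)
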